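# The Separation Guarantee for Noisy Finite Fleets Is NP-Hard to Improve

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well $N$ agents with decoupled noisy dynamics can be steered to $N$ interchangeable targets in polynomial time. Pezzetti et al. showed that the separation policy behind their SALT algorithms is within $\Delta=\sum_t L_{t+1}D_t$ of the optimal cost. Here $L_t$ is a Lipschitz constant of the single-agent cost-to-go and $D_t$ is the dispersion of the noise. We prove that the coefficient one in this guarantee is the exact worst-case threshold. For every $\varepsilon>0$ and every horizon, no polynomial-time planner is always within $(1-\varepsilon)\Delta$ of the optimum unless $\mathrm P=\mathrm{NP}$. The hard instances are fleets on bounded-degree road networks, with one decision per vehicle and independent additive delays whose two-valued law depends on $\varepsilon$ and the horizon. For every fixed nondegenerate centered law on the line, including the Gaussian, the one-step problem remains hard within $c\Delta$, for a small universal $c>0$. Finally, for horizons of at least two, the guarantee of Pezzetti et al. for weakly coupled agents is optimal in all three of its coefficients at once.

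## 1 Introduction

Picture a few couriers on a ring road, each between two delivery points. Either every courier serves the point ahead or every courier serves the point behind. A dispatcher who first observes the traffic delays can pick the cheaper option. On a short ring this freedom is valuable. On a long ring the delays average out, and it is worth almost nothing per courier. A good dispatcher should therefore route the fleet so that it forms many short rings. No single courier's value function reveals this incentive.

The separation principle sets such incentives aside. It computes a single-agent cost-to-go for each target and assigns targets by optimal transport. Terpin et al. [2] proved that this is optimal for deterministic dynamics. Pezzetti et al. [1] treated noisy dynamics, bounded the loss by $\Delta$, and built the SALT algorithms on this result. They also showed that their transport bound can exceed the optimal cost by $\Delta$ [1, Example D.6]. That example has a single action, so every policy in it is optimal. It leaves open whether a sharper analysis, or another efficient method, could guarantee $\Delta/2$.

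Hardness of approximation is known for related matching problems. These include two-stage stochastic matching [3], placing vehicles ahead of random demand [4], and online Bayesian matching [5]. Those results concern other models and multiplicative errors, and they do not locate a threshold on the scale $\Delta$. Our result is closer in form to Håstad's approximation resistance [6]: a simple algorithm already has the best worst-case guarantee that polynomial time allows.

The closest technique is that of Guruswami and Lee [7], who derive the hardness of cycle packing from independent sets in graphs of large girth; see also [8]. Their reduction is randomized and does not promise that the packing covers almost every vertex, which a sharp threshold requires. We obtain that promise from Feige's partition systems [9], which are also used for set packing in [11], following [10]. We then raise the girth with a constant-size version of the random matchings of [7]. That noise can favor short exchange cycles is familiar from kidney exchange [12], where long cycles fail more often. Here they lose their value through the law of large numbers.

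**Contributions.**

1. We show that, on a class of road networks, the value of reassigning targets is determined by the short cycles formed by the chosen roads, uniformly in the fleet size (Lemma 4.1).
2. We prove that it is NP-hard to tell whether the optimal cost lies near the top or near the bottom of the interval certified by the separation principle. Guaranteeing loss $(1-\varepsilon)\Delta$ is NP-hard as well (Theorem 3.1, Corollary 3.2).
3. We prove one-step hardness at the scale $c\Delta$ for every nondegenerate centered scalar noise law (Corollary 3.3).
4. We extend the sharp threshold to weakly coupled agents, for horizons of at least two and no model mismatch at the initial time (Theorem 3.4).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. A hypergraph is *$k$-uniform* if each edge has $k$ vertices. It has *girth greater than $\gamma$* if its vertex–edge incidence graph has no cycle of length at most $2\gamma$. A *packing* is a family of disjoint edges, and $\operatorname{cov}(H)$ is the largest fraction of the vertices of $H$ that a packing covers.

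## 2 Problem setting

### 2.1 Finite fleets and the separation guarantee

We use the agent-based formulation of [1]. Agent $i$ evolves by $s^i_{t+1}=f_t(s^i_t,a^i_t,w^i_t)$, and there are $N$ targets $z^1,\dots,z^N$. The noise is independent across agents and times. Appendix A discusses the other noise models of [1].

> **Problem 1.** Over policies $\pi$ that observe the whole fleet, minimize
> $$J^\pi=\frac1N\,\mathbb E\Big[\sum_{i=1}^N\sum_{t=0}^{T-1}g_t(s^i_t,a^i_t,w^i_t)+\min_{\sigma}\sum_{i=1}^N g_T(s^i_T,z^{\sigma(i)})\Big],$$
> where $\sigma$ ranges over the permutations of $[N]$.

The optimal value is $J^N$, and the *loss* of $\pi$ is $J^\pi-J^N$. A *planner* is an algorithm that receives the instance, the time and all current states, and returns the actions.

Let $j_t(s,z)$ be the optimal cost-to-go of one agent with fixed target $z$, and set
$$\mathcal K_0=\frac1N\min_\sigma\sum_i j_0(s^i_0,z^{\sigma(i)}).$$
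Suppose that $j_t(\cdot,z)$ is $L_t$-Lipschitz for a metric $d_S$, uniformly in $z$. With $w,\tilde w$ independent noise draws, define
$$D_t=\sup_{s,a}\mathbb E\,d_S\big(f_t(s,a,w),f_t(s,a,\tilde w)\big),\qquad \Delta=\sum_{t=0}^{T-1}L_{t+1}D_t .$$
The *separation policy* solves the assignment problem with costs $j_t$ and plays optimal single-agent actions. On tabular instances it runs in polynomial time. By [1, Corollaries 3.3 and D.5] and the proof of the former, its cost satisfies
$$\mathcal K_0-\Delta\le J^N\le J^{\rm sep}\le\mathcal K_0. \tag{1}$$

### 2.2 Road instances

Call a law $\xi$ on $\mathbb R$ *admissible* if it is integrable, has mean zero, and is not a point mass. Fix a horizon $T$, an admissible $\xi$, and $R>0$. These are constants. The input is a directed graph on $N$ vertices, without loops or parallel arcs, in which every vertex has an outgoing arc. We call the arcs *roads* and give each of them length $2R$.

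**Dynamics.** Every vertex holds one vehicle and one target. At time $0$, each vehicle chooses an outgoing road. It stays on that road and is scheduled to reach the midpoint at time $T$. Later actions have no effect. The state is $(r,x)$, where $r$ is a vertex or a road and $x$ is the lead over the schedule:
$$x_0=0,\qquad x_{t+1}=x_t+w_t,\qquad w_t\sim\xi .$$

**Cost.** There are no stage costs. With $\bar x$ denoting $x$ clipped to $[-R,R]$,
$$g_T((r,x),z)=\begin{cases}R+\bar x&\text{if $z$ is the tail of the road $r$},\\ R-\bar x&\text{if $z$ is the head of the road $r$},\\ 2R&\text{otherwise.}\end{cases}$$
This is the distance along the undirected network, capped at $2R$. The fleet's terminal cost is therefore a Wasserstein-1 distance.

**The guarantee.** Take $d_S((r,x),(r',x'))=|x-x'|+2R\cdot\mathbf 1[r\ne r']$. Each $j_t$ takes values in $[0,2R]$ and is 1-Lipschitz in $x$. Hence we may take $L_t=1$, and
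$$\Delta=T\,\mathbb E|w-\tilde w|.$$
If $\xi$ has finite support, only polynomially many states are reachable, so the instance is tabular.

**Routings.** A policy amounts to a *routing* $h$, which maps each vertex to an out-neighbor. Thus $J^N=\min_hJ^h$. Let $X_1,X_2,\dots$ be independent copies of the final lead $X=w_0+\dots+w_{T-1}$, and put
$$m_\ell=\frac1\ell\,\mathbb E|X_1+\dots+X_\ell|.$$
On a cycle of $h$ of length $\ell$, we can send all vehicles to their tails or all to their heads. Up to clipping, the better choice has expected cost $R-m_\ell$ per vehicle.

**Example 2.1 (The separation policy can lose almost $\Delta$).** Take the directed cycle $1\to2\to\dots\to N\to1$, with $N\ge4$ even. Add the roads $2i\to2i-1$ and, in this example only, charge a small toll $\tau>0$ for entering them. Suppose $|X|\le B$ and $R\ge2NB$, so that it never pays to send a vehicle to a target off its road.

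Every optimal assignment for $j_0$ costs $R$ per vehicle, and the associated optimal actions avoid the tolls. The separation policy therefore forms one long cycle and pays $R-m_N$. Using all toll roads forms 2-cycles and costs $R-m_2+\tau/2$. Now $m_N\to0$ as $N\to\infty$, while $m_2/\Delta$ is arbitrarily close to one for rare delays (Lemma A.1). So the loss can be arbitrarily close to $\Delta$, for every horizon and every tie-breaking rule.

In this example the better routing is easy to find. We show next that in general it is not.

## 3 Optimality of the separation guarantee

> **Theorem 3.1 (Part I: hardness of the value).** For every $\varepsilon\in(0,\frac12)$ there are integers $k$ and $d$ with the following property. For every $T\ge1$ and every admissible $\xi$ there is an integer $R$ such that, on road instances with parameters $(T,\xi,R)$ and out-degrees at most $d$, it is NP-hard to distinguish
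> $$\text{(Yes)}\quad J^N\le\mathcal K_0-(1-\varepsilon)m_k\qquad\text{from}\qquad\text{(No)}\quad J^N\ge\mathcal K_0-\varepsilon m_k .$$

**Discussion.** The integer $k$ depends only on $\varepsilon$. We may therefore choose the noise after $k$, and rare delays then make $m_k$ almost equal to $\Delta$. In that case the two alternatives lie at opposite ends of the interval in (1). The costs, the degrees and the gap are all bounded independently of $N$.

**From values to planners.** A good policy can be easy to find even when its value is hard to compute. The second part excludes this possibility.

> **Theorem 3.1 continued (Part II: hardness of planning).** With the same parameters, and unless $\mathrm P=\mathrm{NP}$, every polynomial-time planner has cost at least $\mathcal K_0-\varepsilon m_k$ on some Yes instance. Its loss there is at least $(1-2\varepsilon)m_k$. The same holds in expectation for randomized planners unless $\mathrm{NP}=\mathrm{RP}$.

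The planner knows the model and observes every agent. The obstruction thus persists when learning and communication are free.

> **Corollary 3.2 (Exact threshold).** For every $\varepsilon\in(0,1)$ and $T\ge1$ there are a two-valued law $\xi$ and constants $R,d$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does either of the following on all road instances with these parameters:
>
> (i) plan with loss at most $(1-\varepsilon)\Delta$;
>
> (ii) output an interval of length $(1-\varepsilon)\Delta$ that contains $J^N$.

By (1), both tasks are solvable in polynomial time when $\varepsilon=0$. The proof also gives (i) for centered lognormal delays of sufficiently large log-variance. For an arbitrary law we obtain the right order of magnitude.

> **Corollary 3.3 (Every scalar noise law).** There are universal constants $c>0$ and $d$ such that, for $T=1$, every admissible $\xi$ and a suitable $R$, no polynomial-time planner has loss at most $c\Delta$ on all road instances with out-degrees at most $d$, unless $\mathrm P=\mathrm{NP}$.

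**Weakly coupled agents.** Suppose that the dynamics and stage costs depend on the population. Suppose also that they differ from those of a decoupled surrogate by at most $\varepsilon^f_t$ in $d_S$ and by at most $\delta_t$, respectively. By [1, Theorem E.6], the separation policy of the surrogate loses at most $\Delta+\Theta$, where
$$\Theta=2\sum_{t=0}^{T-1}\big(\delta_t+L_{t+1}\varepsilon^f_t\big).$$
That theorem compares with the optimum for a divisible population, which is at most $J^N$, so it also bounds the loss in our sense. One might expect the factors of two to disappear for a planner that is given the coupled model. They do not.

> **Theorem 3.4 (Exact threshold under weak coupling).** Fix $\varepsilon\in(0,1)$, $T\ge2$, and nonnegative rationals $\delta_t,\varepsilon^f_t$ with $\delta_0=\varepsilon^f_0=0$. There is a family of coupled instances with these mismatch bounds, $L_t=1$ and a fixed $\Delta>0$, on which no polynomial-time planner always has loss at most $(1-\varepsilon)(\Delta+\Theta)$, unless $\mathrm P=\mathrm{NP}$. Each agent interacts with a number of others that is bounded in terms of $\varepsilon$.

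The proofs of the results in this section are in Appendix C.

## 4 From set packing to fleet routing

The reduction rests on two statements, proved in Appendix B. The first says that only short cycles matter.

> **Lemma 4.1 (Value of reassignment).** Fix $T$, an admissible $\xi$ and $\eta>0$. For every sufficiently large integer $\gamma$ there is an integer $R$ such that, for every road instance with these parameters and every routing $h$,
> $$\Big|\,\mathcal K_0-J^h-\frac1N\sum_{C:\,|C|\le\gamma}|C|\,m_{|C|}\Big|\le\eta,$$
> where $C$ ranges over the cycles of $h$.

The second supplies networks whose short cycles are hard to pack.

> **Proposition 4.2 (Packing with large girth).** For every $\alpha\in(0,\frac12)$ there are integers $k\ge3$ and $d$ such that, for every $\gamma$, it is NP-hard to distinguish $\operatorname{cov}(H)\ge1-\alpha$ from $\operatorname{cov}(H)\le\alpha$. This holds for $k$-uniform hypergraphs $H$ with girth greater than $\gamma$ and all degrees in $[d]$.

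**The construction.** We order each edge of $H$ cyclically and join consecutive vertices by roads. We call the resulting directed $k$-cycle a *ring*. Large girth forces every other directed cycle to be long. A vehicle then gains about $m_k$ if all members of its ring choose that ring. The remaining vehicles gain almost nothing on average.

It is essential that $k$ does not depend on $\gamma$. Delays of probability $p$ rarely cancel on a ring if $kTp\ll1$, and they average out on all other cycles if $\gamma Tp\gg1$. We need both at once.

## 5 Conclusion and limitations

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner for finite fleets improves the worst-case loss guarantees of [1] by a constant factor. In the decoupled case this is already so with one decision and independent noise.

The sharp constant uses strongly skewed delays. For a fixed law such as the Gaussian we obtain only a small constant in one step, and we do not determine the exact threshold. Our results leave room for better guarantees under light tails or in terms of other parameters. The constants $k$, $d$ and $R$ are large, and we prove nothing for planar networks. Finally, the reduction needs indivisible vehicles, so it does not apply to the population relaxation [1, Problem 2].

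## A Noise laws and noise models

**Lemma A.1 (Gain on a short cycle).** Let $\xi$ be admissible and $k\ge1$.

(a) We have $0<m_k\le\Delta$. If $T=1$, then $m_k\ge\Delta/(2k)$.

(b) Let $w=1-Q$, where the delay $Q\ge0$ has mean one. If $\theta\in(0,1)$ and $\Pr(Q>\theta)\le\theta/(kT)$, then $m_k\ge(1-2\theta)\Delta$.

*Proof.* (a) Jensen's inequality gives $km_k\ge\mathbb E|X|\ge\mathbb E|w|>0$ and $\mathbb E|w|\le\mathbb E|w-\tilde w|$. The triangle inequality gives $m_k\le T\,\mathbb E|w|$ and $\mathbb E|w-\tilde w|\le2\,\mathbb E|w|$. These imply both claims.

(b) The sum $S=X_1+\dots+X_k$ is centered, so $\mathbb E|S|=2\,\mathbb ES_+$. With probability at least $1-\theta$, all $kT$ delays are at most $\theta$, and then $S\ge kT(1-\theta)$. Hence $m_k\ge2T(1-\theta)^2$. On the other hand, $\Delta=T\,\mathbb E|Q-\tilde Q|\le2T$. ∎

The hypothesis of (b) holds if $Q=n$ with probability $1/n$ and $Q=0$ otherwise, for an integer $n\ge kT/\theta$. It also holds for $Q=\exp(\lambda G-\lambda^2/2)$ with $G$ standard normal and $\lambda$ large, since this variable tends to zero in probability as $\lambda\to\infty$.

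**Other noise models.** Under the *local* noise of [1], agents share a draw when they have the same state and action. Vehicles in a road instance never share a state, so all our results hold unchanged. They also hold under *global* noise if the common draw may be a vector of $N$ independent $\xi$-distributed coordinates, with each vehicle reading the coordinate of its starting vertex. We make no claim about a single scalar shock common to all vehicles.

## B Preliminary lemmata

### B.1 Proof of Lemma 4.1

Let $\theta=\eta/8$, and let $X_v$ be the final lead of the vehicle that starts at $v$.

**Step 1: Reduce to bounded noise.** By clipping $X$ at a high level and subtracting the mean, we obtain a function $Y$ of $X$ and an integer $B$ with
$$\mathbb EY=0,\qquad |Y|\le B,\qquad\mathbb E|X-Y|\le\theta.$$
Let $\gamma$ be large enough that
$$B/\sqrt\gamma\le\theta,\qquad\gamma B\,e^{-\theta^2\gamma/(2B^2)}\le\theta, \tag{2}$$
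and set $R=2\gamma B$.

Replace each $X_v$ by the corresponding $Y_v$, and mark the resulting quantities with a prime. Since $g_T$ is 1-Lipschitz in the lead, each of $J^h$, $\mathcal K_0$ and $m_\ell$ changes by at most $\theta$. The expected cost of serving either end of a road is now $R$, and that of serving any other target is $2R$. Hence $\mathcal K_0'=R$, attained by the identity assignment. The cycles of $h$ are disjoint, so it suffices to prove
$$0\le R-(J^h)'-\frac1N\sum_{|C|\le\gamma}|C|\,m'_{|C|}\le5\theta. \tag{3}$$

**Step 2: Express the cost through savings.** The identity assignment costs $\sum_v(R+Y_v)$, which has mean $NR$. Relative to it, a permutation $\sigma$ saves the following amount at $v$:

- $0$ if $\sigma(v)=v$;
- $2Y_v$ if $\sigma(v)=h(v)$, in which case we call $v$ *forward*;
- $Y_v-R$ otherwise, in which case we call $v$ a *jump*.

Thus $N(R-(J^h)')$ is the expectation of the largest total saving.

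For a cycle $C$ of $h$, let $Y_C=\sum_{v\in C}Y_v$. As $Y_C$ is centered,
$$\mathbb E\,2(Y_C)_+=\mathbb E|Y_C|=|C|\,m'_{|C|}.$$
Moving forward on exactly the cycles with $|C|\le\gamma$ and $Y_C>0$ proves the left inequality in (3).

**Step 3: Bound the saving of any permutation.** A nontrivial cycle of $\sigma$ that contains no jump is a cycle of $h$. Together, such cycles save at most $\sum_C2(Y_C)_+$.

Every other nontrivial cycle of $\sigma$ splits into runs. Each run is a possibly empty sequence of forward vertices followed by one jump. Cut the forward vertices of a run into blocks of $\gamma$ consecutive vertices and a remainder of fewer than $\gamma$. The remainder and the jump together save at most $2(\gamma-1)B+B-R\le0$.

A block that starts at $v$ consists of the distinct vertices $v,h(v),\dots,h^{\gamma-1}(v)$. Let $V^*$ be the set of all $v$ for which these iterates are distinct, and let $U_v$ be the sum of $Y$ over them. The block saves
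$$2U_v\le2\theta\gamma+2(U_v-\theta\gamma)_+.$$
There are at most $N/\gamma$ blocks, and they start at different vertices. Hence every $\sigma$ saves at most
$$\sum_C2(Y_C)_++2\theta N+2\sum_{v\in V^*}(U_v-\theta\gamma)_+. \tag{4}$$

**Step 4: Take expectations.** If $|C|>\gamma$, then $\mathbb E|Y_C|\le B\sqrt{|C|}\le\theta|C|$ by (2). These cycles contribute at most $\theta N$ in total. For $v\in V^*$, Hoeffding's inequality and (2) give
$$\mathbb E(U_v-\theta\gamma)_+\le\gamma B\,\Pr(U_v>\theta\gamma)\le\gamma B\,e^{-\theta^2\gamma/(2B^2)}\le\theta.$$
The expectation of (4) is therefore at most $\sum_{|C|\le\gamma}|C|\,m'_{|C|}+5\theta N$. This proves (3). ∎

### B.2 Perfect packings against very small packings

A *Label Cover* instance is a simple bipartite graph with sides $\mathcal U$ and $\mathcal Y$, together with a map $\pi_{uy}\colon\Sigma\to\Lambda$ for each edge $uy$. Labels $a_u\in\Sigma$ and $\lambda_y\in\Lambda$ *satisfy* the edge if $\pi_{uy}(a_u)=\lambda_y$. We use the following standard result. It follows from parallel repetition [14] of the clause–variable game for 3SAT-5 [9, 13].

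**Theorem B.1 ([9, 13, 14]).** For every $\rho>0$ there are finite alphabets $\Sigma,\Lambda$ and integers $d_1,d_2$ for which the following is NP-hard. The input is an instance with surjective maps $\pi_{uy}$, degree $d_1$ on $\mathcal U$ and degree $d_2$ on $\mathcal Y$. The task is to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\rho$ of them.

**Lemma B.2.** For every integer $q\ge3$ there are $k_0$ and $d$ such that it is NP-hard to distinguish $\operatorname{cov}(H_0)=1$ from $\operatorname{cov}(H_0)\le2/q$, for $k_0$-uniform hypergraphs $H_0$ with all degrees in $[d]$.

*Proof.* Apply Theorem B.1 with $\rho=q^{-3}$. The vertices of $H_0$ are the tuples $(y,u_1,\dots,u_q,\varphi)$. Here $y\in\mathcal Y$, the $u_i$ are neighbors of $y$ with repetition allowed, and $\varphi\colon\Lambda\to[q]$ is any function.

For each $u\in\mathcal U$ and $a\in\Sigma$ there is an edge $e(u,a)$. It consists of the tuples such that $y$ is adjacent to $u$ and
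$$u_i=u\quad\text{for the index }i=\varphi(\pi_{uy}(a)).$$
We allow repeated edges. Every edge has $k_0=d_1d_2^{\,q-1}q^{|\Lambda|}$ vertices. Every vertex lies in at most $d=q|\Sigma|$ edges, and in at least one by surjectivity.

*Completeness.* Suppose the labels $a_u,\lambda_y$ satisfy all edges. A tuple lies in $e(u,a_u)$ exactly when $u=u_{\varphi(\lambda_y)}$. These edges therefore partition the vertices.

*Soundness.* Fix a packing. For a neighbor $y$ of $u$, the tuple $(y,u,\dots,u,\varphi)$ lies in $e(u,a)$ for every $a$. So the packing gives each $u$ at most one label.

Let $p_y(\lambda)$ be the fraction of neighbors $u$ of $y$ that have a label whose image under $\pi_{uy}$ is $\lambda$. Labeling each $y$ by a maximizer of $p_y$ shows that $\mathbb E_y\max_\lambda p_y(\lambda)\le\rho$.

Fix $(y,u_1,\dots,u_q)$. Suppose that two positions $i\ne i'$ carry labels with different images $\lambda\ne\lambda'$. Any $\varphi$ with $\varphi(\lambda)=i$ and $\varphi(\lambda')=i'$ then gives a vertex in two edges of the packing, which is impossible. So all labeled positions have the same image.

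For a uniformly random $(y,u_1,\dots,u_q)$, the probability that at least two positions are labeled is thus at most
$$\binom q2\,\mathbb E_y\sum_\lambda p_y(\lambda)^2\le q^2\rho=\frac1q.$$
If at most one position is labeled, the packing covers at most a fraction $1/q$ of the choices of $\varphi$. Hence $\operatorname{cov}(H_0)\le2/q$. ∎

### B.3 Raising the girth

A word in a family of permutations and their inverses is *reduced* if no letter is followed by its formal inverse.

**Lemma B.3.** Let $\beta\in(0,1)$ and $M=\lceil2/\beta^2\rceil$. For all integers $\kappa$ and $\gamma$ there are $n$ and permutations $\tau_{c,i}$ of $[n]$, indexed by $c\in[\kappa]$ and $i\in[M]$, with two properties.

(a) If $c\ne c'$ and $I,I'\subseteq[n]$ have size at least $\beta n$, then $\tau_{c,i}(I)\cap\tau_{c',i}(I')\ne\emptyset$ for some $i$.

(b) At most $\beta n$ points are *bad*, meaning fixed by some nonempty reduced word of length at most $2\gamma$.

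*Proof.* Choose the permutations independently and uniformly. For fixed $c,c',I,I'$ and $i$, the two images are disjoint with probability at most $(1-\beta)^{\beta n}\le e^{-\beta^2n}$. So (a) fails with probability at most $\kappa^24^ne^{-2n}$, which tends to zero.

For (b) we use the exposure argument of [15]. Fix a reduced word and a starting point, and reveal the trajectory one letter at a time. While the visited points are distinct, the next value has not yet been revealed, because the word is reduced. That value is uniform on at least $n-2\gamma$ points, so it hits a visited point with probability at most $2\gamma/(n-2\gamma)$.

The word therefore fixes the starting point with probability at most $4\gamma^2/(n-2\gamma)$. The number of words does not depend on $n$, so the expected number of bad points stays bounded as $n\to\infty$. By Markov's inequality, (b) holds with probability tending to one. ∎

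### B.4 Proof of Proposition 4.2

Take $H_0$, $k_0$ and $d$ from Lemma B.2 with $q=\lceil8/\alpha\rceil$, and let $V_0$ be the vertex set of $H_0$. Put
$$\beta=\frac{\alpha}{4d},\qquad\kappa=k_0+d,\qquad M=\lceil2/\beta^2\rceil,\qquad k=k_0M.$$
These depend only on $\alpha$, and $k\ge3$. Given $\gamma$, fix permutations as in Lemma B.3. They are constants of the reduction, which is therefore deterministic.

**Step 1: Construct the hypergraph.** Greedily color the incidences $(e,v)$ of $H_0$ with colors $c(e,v)\in[\kappa]$, so that incidences sharing an edge or a vertex receive different colors. On the vertex set $V_0\times[M]\times[n]$, of size $N_1$, define the edges
$$(e,x)=\big\{(v,i,\tau_{c(e,v),i}(x)):v\in e,\ i\in[M]\big\},$$
for every edge $e$ of $H_0$ and every $x\in[n]$ that is not bad. Delete the isolated vertices and call the result $H$. It is $k$-uniform, with all degrees in $[d]$.

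Call $\{(v,i)\}\times[n]$ a *fiber*. For any $e\ni v$, the edges $(e,x)$ cover at least $(1-\beta)n$ of its points. Hence $H$ has between $(1-\beta)N_1$ and $N_1$ vertices.

**Step 2: Check the girth.** Mark each incidence of $H$ by the index $(c(e,v),i)$ of its permutation. By the choice of the coloring, distinct incidences at one edge or at one vertex have distinct marks. A cycle of length at most $2\gamma$ through $(e,x)$ in the incidence graph would thus spell a nonempty reduced word that fixes $x$. This is impossible, since $x$ is not bad.

**Step 3: Completeness.** Suppose a packing of $H_0$ covers $V_0$. The edges $(e,x)$ with $e$ in this packing are disjoint and cover at least $(1-\beta)N_1$ vertices. Hence $\operatorname{cov}(H)\ge1-\alpha$.

**Step 4: Soundness.** Suppose $\operatorname{cov}(H_0)\le2/q$, and fix a packing of $H$. Let $I_e$ be the set of $x$ for which it contains $(e,x)$. Call $e$ *heavy* if $|I_e|\ge\beta n$.

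If two heavy edges shared a vertex $v$, Lemma B.3(a) would give two edges of the packing that meet in a fiber over $v$. So the heavy edges form a packing of $H_0$, and their copies cover at most $2N_1/q$ vertices. The copies of the other edges cover at most $d\beta n$ points of each fiber. Therefore
$$\operatorname{cov}(H)\le\frac{2/q+d\beta}{1-\beta}\le\frac{\alpha/2}{1-\beta}\le\alpha. \qquad∎$$

## C Proofs of Section 3

### C.1 The reduction

Fix $\alpha\in(0,\frac12)$ and take $k,d$ from Proposition 4.2. Given $T$ and $\xi$, apply Lemma 4.1 with $\eta=\alpha m_k$ to obtain $\gamma\ge k$ and $R$. For a hypergraph $H$ as in the proposition, form the network of rings described in Section 4. No two edges of $H$ share two vertices, so each road belongs to exactly one ring. All out-degrees lie in $[d]$.

*Every directed cycle of length at most $\gamma$ is a ring.* Otherwise, split the cycle into $\ell\ge2$ maximal stretches, each within one ring. The stretches start at distinct vertices $v_1,\dots,v_\ell$. They lie in edges $e_1,\dots,e_\ell$ of $H$, and cyclically consecutive edges differ. Then $v_1,e_1,v_2,\dots,e_\ell,v_1$ is a closed non-backtracking walk of length at most $2\gamma$ in the incidence graph. Such a walk contains a cycle, which contradicts the girth of $H$.

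Call a ring *completed* if it is a cycle of $h$. Let $\operatorname{cov}(h)$ be the fraction of vertices on completed rings, which is computable in polynomial time. Completed rings are disjoint, and every packing is completed by some routing. Together with Lemma 4.1, this gives
$$\max_h\operatorname{cov}(h)=\operatorname{cov}(H),\qquad\big|\mathcal K_0-J^h-m_k\operatorname{cov}(h)\big|\le\alpha m_k\quad\text{for all }h. \tag{5}$$

### C.2 Proof of Theorem 3.1

Take $\alpha=\varepsilon/3$.

**Part I.** If $\operatorname{cov}(H)\ge1-\alpha$, then (5) gives $\mathcal K_0-J^N\ge(1-2\alpha)m_k$, so the instance is a Yes instance. If $\operatorname{cov}(H)\le\alpha$, it gives $\mathcal K_0-J^N\le2\alpha m_k$, so the instance is a No instance. Proposition 4.2 completes the proof.

**Part II.** Suppose a planner has expected cost below $\mathcal K_0-\varepsilon m_k$ on every Yes instance. Run it at time $0$ to obtain a routing $h$, and accept if $\operatorname{cov}(h)>\alpha$. This test never accepts when $\operatorname{cov}(H)\le\alpha$.

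When $\operatorname{cov}(H)\ge1-\alpha$, (5) gives $\mathbb E\operatorname{cov}(h)>\varepsilon-\alpha=2\alpha$. For a deterministic planner the test then accepts, so $\mathrm P=\mathrm{NP}$. For a randomized planner it accepts with probability at least $\alpha$, and repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

### C.3 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, take $k,d$ from Theorem 3.1 with parameter $\varepsilon/4$. Then choose the two-valued law of Appendix A with $\theta=\varepsilon/8$, so that $(1-\varepsilon/4)\Delta\le m_k\le\Delta$. The two cases of the theorem imply, respectively,
$$J^N\le\mathcal K_0-(1-\varepsilon/2)\Delta\qquad\text{and}\qquad J^N\ge\mathcal K_0-\varepsilon\Delta/4 .$$
These thresholds are computable in polynomial time and are more than $(1-\varepsilon)\Delta$ apart. This proves (ii). By Part II, every polynomial-time planner pays at least the second threshold on some instance whose optimum is at most the first. This proves (i), and the same argument applies to the lognormal law.

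For Corollary 3.3, use Theorem 3.1 with $\varepsilon=1/4$, which fixes $k$ and $d$. By Part II and Lemma A.1(a), every polynomial-time planner loses at least $m_k/2\ge\Delta/(4k)$ on some instance. Take $c=1/(5k)$. ∎

### C.4 Proof of Theorem 3.4

Use the reduction of Appendix C.1 with $\alpha=\varepsilon/7$, and the two-valued law of Appendix A with $\theta=\alpha$. Then $m_k\ge(1-2\alpha)\Delta$.

**The surrogate.** Add a real coordinate $b$ to the state, with initial value $b_0=\sum_t\varepsilon^f_t$. Add $|b-b'|$ to the metric and $|b|$ to the terminal cost. In the surrogate, $b$ stays constant and the stage cost is $\delta_t$. The single-agent cost-to-go increases by $|b|$ and a constant. Hence $L_t=1$ still holds, and $\Delta$ is unchanged.

**The coupled model.** Set $\chi=1$ for a vehicle if it is on a road and every road of that road's ring is occupied. Set $\chi=-1$ otherwise. The stage cost is $\delta_t(1-\chi)$, and
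$$b_{t+1}=b_t-\varepsilon^f_t\chi .$$
The two models differ by exactly $\delta_t$ in stage cost and $\varepsilon^f_t$ in the next state. Each vehicle interacts only with the $k-1$ other vehicles that start on its chosen ring.

**The cost of a routing.** The value of $\chi$ is constant for $1\le t<T$ and has no effect at $t=0$. A vehicle on a completed ring pays no stage cost and ends with $b_T=0$. Every other vehicle pays $2\sum_t\delta_t$ in stage costs and ends with $b_T=2\sum_t\varepsilon^f_t$. These extra costs do not depend on the target. The coupled cost of $h$ is therefore
$$J^h+\Theta\,(1-\operatorname{cov}(h)).$$

**The loss.** Suppose $\mathrm P\ne\mathrm{NP}$. By Proposition 4.2, every polynomial-time planner returns a routing with $\operatorname{cov}(h)\le\alpha$ on some input with $\operatorname{cov}(H)\ge1-\alpha$. Compare this routing with one that attains $\operatorname{cov}(H)$. By (5), the planner loses at least
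$$(1-2\alpha)(m_k+\Theta)-2\alpha m_k\ \ge\ (1-4\alpha)(m_k+\Theta)\ \ge\ (1-6\alpha)(\Delta+\Theta).$$
This exceeds $(1-\varepsilon)(\Delta+\Theta)$. ∎
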